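# Kernel-based interpolation of frequency response functions from real parts and few imaginary parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex/real kernel interpolation treats the real and imaginary parts of a frequency response as separate observations. The two parts can therefore be sampled at different frequencies and in different numbers. We ask how many of $N$ samples in a finite band have to be imaginary parts. For the Szegö kernel with its symmetric pseudo-kernel, we determine the optimal exponential rate of the worst-case error for every bound $\tau$ on their proportion. There is a sharp threshold $\tau_*<1/2$: the best rate available from $N$ linear measurements of any kind is attained if and only if $\tau\ge\tau_*$. The threshold is the share of the charge on the outer face of a plate in a parallel-plate capacitor. It is about 2% for a baseband whose width is 100 times the decay rate. For any number $m$ of imaginary parts, we determine the error up to a factor $C^{m+1}$. For fixed $m$ we obtain its exact asymptotics, of order $(\log N)^{-2m-3/2}$.

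## 1. Introduction

We consider a stable linear system with real impulse response $h$ and transfer function

$$f(s)=\frac1{\sqrt{2\pi}}\int_0^\infty h(t)e^{-st}\,dt,\qquad \|f\|_H^2=\int_0^\infty h(t)^2e^{2\alpha t}\,dt<\infty, \tag{1.1}$$

where $\alpha>0$. These functions form the real Hilbert space $H=H^2_{\rm sym}(\Gamma_\alpha)$ of Hardy functions on $\Gamma_\alpha=\{\Re s>-\alpha\}$ with $f(s^*)=f(s)^*$. The task is to recover the frequency response

$$f(\mathrm i\omega)=u_f(\omega)+\mathrm i\,v_f(\omega)$$

on a band $\Omega=[a,b]$, $0\le a<b$, from finitely many samples in that band. The real part determines $f$ through the Kramers–Kronig relations

$$f(s)=\frac{2s}\pi\int_0^\infty\frac{u_f(t)}{t^2+s^2}\,dt\quad(\Re s>0),\qquad v_f(\omega)=\frac{2\omega}\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{u_f(t)}{t^2-\omega^2}\,dt. \tag{1.2}$$

Since $u_f$ is analytic, even its restriction to $\Omega$ determines $f$.

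Bect, Georg, Römer and Schöps [4] describe $H$ as a complex/real reproducing kernel Hilbert space (RKHS), given by the Szegö kernel and a pseudo-kernel. They implement interpolation in $H$ as real kernel interpolation on the augmented set $\Omega\times\{\mathrm R,\mathrm I\}$, where the label selects the real or the imaginary part. Their training sets contain both labels at each frequency, but the construction accepts any finite subset. Imaginary parts are redundant in principle, so it is natural to ask how many a good training set needs.

For complex samples, the optimal rate is classical. Widths of classes of analytic functions decay at a rate given by a condenser capacity, and interpolation at well-placed points attains this rate [7, 18]. Analytic continuation from complex data on a band is studied in [6], and with sharp error estimates in [9, 10].

Unequal amounts of data for the two parts are common in spectroscopy. Subtractive Kramers–Kronig relations supplement one part by a few values of the other, called anchor points [1], and Palmer, Williams and Budde [15] relate good anchor points to Chebyshev polynomials. Milton, Eyre and Mantese [13] derive bounds from such data and passivity. Ciucci [5] predicts one part from the other with a Gaussian process. The singular values of truncated Hilbert transforms have also been analysed, see [3]. To our knowledge, none of this work gives the optimal error as a function of the two sample sizes.

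In this paper we determine the exponential rate of that error for every bound on the proportion of imaginary parts. Real parts alone give only logarithmic convergence. Nevertheless, an explicit proportion $\tau_*<1/2$ of imaginary parts gives the full rate of complex sampling, and no smaller proportion does. The proofs use two ideas from elsewhere: selection by maximal volume [8], and the positivity of integrals of Cauchy determinants that underlies Nikishin systems [11, 14].

Section 2 states the main results. Section 3 constructs designs that attain the optimal rates, and Section 4 evaluates the threshold for a baseband. All proofs are in Appendix A.

## 2. Interpolation from mixed samples

**Definition 2.1 (Mixed design).** A mixed design is a pair $(X,Y)$ of finite subsets of $\Omega$. Its data are $u_f|_X$ and $v_f|_Y$, and its error is

$$e(X,Y)=\sup\Big\{\max_{\omega\in\Omega}|f(\mathrm i\omega)|:\ \|f\|_H\le1,\ u_f|_X=0,\ v_f|_Y=0\Big\}.$$

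For $0\le m\le N$, we set

$$e_{N,m}=\inf\{e(X,Y):\ |X|+|Y|\le N,\ |Y|\le m\}.$$

Minimum norm interpolation is an orthogonal projection in $H$, so $e(X,Y)$ is its worst-case uniform error over the unit ball. No other method does better with these data, because $f$ and $-f$ cannot be distinguished when the data vanish. A complex sample counts as two samples.

### 2.1. The threshold

Let $E=\Omega\cup(-\Omega)$ and

$$\gamma(x)=\frac12\log\Big(1+\frac{4\alpha^2}{x^2}\Big),\qquad \mathcal P(x)=\frac1\pi\,\frac{2\alpha}{4\alpha^2+x^2}.$$

The Green function of $\Gamma_\alpha$ at $\mathrm i\omega,\mathrm i\omega'$ is $\gamma(\omega-\omega')$. There is a unique probability measure $\rho$ on $E$, the Green equilibrium measure, for which $\gamma*\rho$ is constant on $E$. It is even and its Green potential is continuous [17, Section II.5]. We denote the constant by $\Phi_*$ and define

$$\nu=(\mathcal P*\rho)(t)\,dt,\qquad \tau_*=\tfrac12\,\nu(\mathbb R\setminus E)\in\big(0,\tfrac12\big). \tag{2.1}$$

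The classical error for $N/2$ optimal complex samples is $e^{-N\Phi_*+o(N)}$.

**Theorem 2.2 (Threshold).** *Let $N\to\infty$ and $m/N\to\tau\in[0,1]$. Then*

$$\Phi(\tau)=\lim\,-\frac1N\log e_{N,m}$$

*exists and depends only on $\tau$, $\alpha$ and $\Omega$. It satisfies*

$$\Phi(0)=0,\qquad 0<\Phi(\tau)<\Phi_*\quad(0<\tau<\tau_*),\qquad \Phi(\tau)=\Phi_*\quad(\tau_*\le\tau\le1).$$

*No choice of $N$ continuous real linear functionals on $H$ gives an exponent larger than $\Phi_*$.*

**Remark 2.3.** The set $\mathrm iE$ and its mirror image in $\partial\Gamma_\alpha$ form a planar capacitor with gap $2\alpha$. Differentiating the potential $\int\log\big|\frac{s+2\alpha-\mathrm i\omega}{s-\mathrm i\omega}\big|\,d\rho(\omega)$ with respect to $\Re s$ shows that the inner face of $\mathrm iE$ carries the charge $\frac12(\rho+\nu)|_E$. The outer face carries $\frac12(\rho-\nu)|_E$, which has total mass $\tau_*$.

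### 2.2. The exact rate

Put $\kappa=\pi/(2\alpha)$, $\xi(t)=\cosh\kappa t$ and $O=[0,\infty]\setminus\Omega$. Let $w$ be the conformal map of $\overline{\mathbb C}\setminus[a^2,b^2]$ onto the unit disc defined by

$$\zeta=\frac{a^2+b^2}2+\beta\Big(w+\frac1w\Big),\qquad \beta=\frac{b^2-a^2}4.$$

For $t\in O$, write $w_t=w(t^2)\in(-1,1)$. On $[0,\infty]^2$ we define

$$G(t,t')=\log\frac{\xi(t)+\xi(t')}{|\xi(t)-\xi(t')|},\qquad L(t,t')=\log\frac{1-w_tw_{t'}}{|w_t-w_{t'}|},\qquad W=G+L. \tag{2.2}$$

Here $G=0$ if an argument is $\infty$, and $L=0$ if an argument lies in $\Omega$. Both kernels are nonnegative and lower semicontinuous. The kernel $G$ will account for the analyticity of $u_f$, and $L$ for the part of (1.2) that comes from outside the band.

We write $W\lambda(t)=\int W(t,t')\,d\lambda(t')$ and $W(\lambda,\mu)=\int W\lambda\,d\mu$, and similarly for other kernels. The mass of a positive measure $\lambda$ is $|\lambda|$. For a finite positive measure $\mu$ on $\Omega$ and $\tau>0$, set

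$$\mathcal E_\mu(\tau)=\min\big\{\tfrac12W(\lambda,\lambda)+W(\lambda,\mu):\ \lambda\ge0\text{ on }[0,\infty],\ |\lambda|=\tau\big\}. \tag{2.3}$$

The minimum is finite, and is attained by weak compactness. Note that $W(\lambda,\mu)=G(\lambda,\mu)$.

**Theorem 2.4 (Exact rate).** *Each $\mathcal E_\mu$ is convex and differentiable on $(0,\infty)$. For $0<\tau\le1$, the limit $\Phi(\tau)$ exists and*

$$\Phi(\tau)=\max\big\{\mathcal E_\mu'(\tau):\ \mu\ge0\text{ on }\Omega,\ |\mu|=1-\tau\big\}.$$

### 2.3. Few imaginary parts

**Theorem 2.5 (Uniform bounds).** *There are $c,C>0$, depending only on $\alpha$ and $\Omega$, such that for all $0\le m\le N$,*

$$c^{m+1}\Lambda^{-2m-3/2}\le e_{N,m}\le C^{m+1}\Lambda^{-2m-3/2},\qquad \Lambda=\log\Big(3+\frac N{m+1}\Big).$$

*The upper bound holds for every design with $|X|=N-m$, $|Y|=m$ and $0\notin Y$.*

In particular, $\Phi(\tau)=2\tau\log\log(1/\tau)+\mathcal O(\tau)$ as $\tau\to0$. For fixed $m$ the constant can be identified.

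**Theorem 2.6 (Fixed number of imaginary parts).** *Fix $m\ge0$ and let*

$$A_m=\frac1{\sqrt{4m+3}}\prod_{j=1}^m\frac{2j}{2m+2j+1}.$$

*As $n\to\infty$, uniformly over designs with $|X|=n$, $|Y|=m$ and $0\notin Y$,*

$$e(X,Y)\sim\frac{A_m}\pi\,\max_{\omega\in\Omega}\Big|\omega\prod_{y\in Y}(\omega^2-y^2)\Big|\,\Big(\frac{2\alpha}\pi\log n\Big)^{-2m-3/2}.$$

To leading order, the positions of the real samples play no role. The best imaginary samples solve a weighted Chebyshev problem, which gives a worst-case counterpart to the placement rule of [15].

## 3. Construction of designs

The designs are built in two stages. We first prescribe $N-m$ real samples, and then select the other $m$ samples by means of a determinant.

### 3.1. Prescribed real samples

Let $\mathcal S$ be the real Hilbert space of even functions in the Hardy space of the strip $|\Im z|<\alpha$ that are real on $\mathbb R$. Its norm is given by $\|u\|^2=\int_{\mathbb R}|u(x+\mathrm i\alpha)|^2dx$.

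**Lemma 3.1.** *The map $f\mapsto u_f$ is a bijection from $H$ onto $\mathcal S$, with $\sqrt2\,\|u_f\|\le\|f\|_H\le2\|u_f\|$. The reproducing kernel of $\mathcal S$ at real points is*

$$K(t,t')=\frac{\sqrt{(1+\xi(t))(1+\xi(t'))}}{4\alpha\,(\xi(t)+\xi(t'))}. \tag{3.1}$$

*For finite $X\subset\Omega$, multiplication by*

$$B_X(z)=\prod_{x\in X}\frac{\xi(z)-\xi(x)}{\xi(z)+\xi(x)}$$

*is an isometry of $\mathcal S$ onto $\{u\in\mathcal S:u|_X=0\}$.*

The functions $f$ with $u_f|_X=0$ are thus parametrized by $\varphi\in\mathcal S$, through $u_f=B_X\varphi$. The candidates for further samples form the family $\mathcal F_X$ of functionals

$$\varphi\mapsto u_f(\omega),\qquad \varphi\mapsto v_f(\omega),\qquad \omega\in\Omega.$$

### 3.2. Selection by volume

Let $\mathcal F$ be a bounded family of linear functionals on $\mathcal S$, which we identify with vectors. Set $|\varphi|_{\mathcal F}=\sup_{\ell\in\mathcal F}|\ell(\varphi)|$ and define the widths and volumes

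$$d_k(\mathcal F)=\inf_{\dim Z\le k}\ \sup_{\ell\in\mathcal F}\operatorname{dist}(\ell,Z)=\inf_{\dim Z\le k}\ \sup_{\varphi\perp Z,\ \|\varphi\|\le1}|\varphi|_{\mathcal F},$$

$$V_k(\mathcal F)=\sup_{\ell_1,\dots,\ell_k\in\mathcal F}\|\ell_1\wedge\dots\wedge\ell_k\|.$$

The volume $\|\ell_1\wedge\dots\wedge\ell_k\|$ is the square root of the Gram determinant. The following lemma is a form of the maximal volume principle.

**Lemma 3.2.**

(i) *For $\ell_0,\dots,\ell_k\in\mathcal F$, we have $\|\ell_0\wedge\dots\wedge\ell_k\|\le(k+1)\,d_k(\mathcal F)\max_i\|\bigwedge_{j\ne i}\ell_j\|$.*

(ii) *We have $\prod_{j=0}^{k-1}d_j(\mathcal F)\le V_k(\mathcal F)\le k!\prod_{j=0}^{k-1}d_j(\mathcal F)$.*

(iii) *If $0<\theta<1$ and $|\varphi|_{\mathcal F'}\le C|\varphi|_{\mathcal F}^{1-\theta}$ whenever $\|\varphi\|\le1$, then $V_k(\mathcal F')\le k!\,C^kV_k(\mathcal F)^{1-\theta}$.*

**Proposition 3.3 (Two-stage design).** *Let $|X|=N-m$. Choose $m$ independent members of $\mathcal F_X$ whose volume cannot be more than doubled by exchanging one of them. Together with the real samples on $X$, they form a design with error at most $2(m+1)\,d_m(\mathcal F_X)$. Moreover,*

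$$0<\tfrac12\inf_{|X|=N-m}d_m(\mathcal F_X)\le e_{N,m}\le2(m+1)\inf_{|X|=N-m}d_m(\mathcal F_X). \tag{3.2}$$

The main step is to find the asymptotics of these widths.

**Theorem 3.4 (Volumes and widths).** *Let $N\to\infty$ along any sequence. Suppose that $X_N\subset\Omega$, that $\mu_N=N^{-1}\sum_{x\in X_N}\delta_x\to\mu$ weakly, and that $k/N\to\tau\in(0,\infty)$. Then*

$$-N^{-2}\log V_k(\mathcal F_{X_N})\to\mathcal E_\mu(\tau). \tag{3.3}$$

*The function $\mathcal E_\mu$ is convex and differentiable, and for any minimizer $\lambda$ in (2.3),*

$$-N^{-1}\log d_k(\mathcal F_{X_N})\to\mathcal E_\mu'(\tau)=\tau^{-1}W(\lambda,\lambda+\mu). \tag{3.4}$$

The threshold comes from an explicit solution of the equilibrium problem for $W$.

**Proposition 3.5.** *The probability measure $\lambda_*=(\rho+\nu)|_{[0,\infty)}$ satisfies $W\lambda_*=\Phi_*$ on $[0,\infty)$, and $\lambda_*(O)=\tau_*$.*

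**Remark 3.6.** The proof of Theorem 2.2 shows that the exponent $\Phi_*$ requires $\lambda+\mu=\lambda_*$. Since $\mu$ is supported in the band, $\lambda$ must supply the mass $\tau_*$ outside it. For $\tau\ge\tau_*$, the two-stage design attains $\Phi_*$ whenever the prescribed real samples are asymptotically distributed in proportion to the charge on the inner face in Remark 2.3.

## 4. Example: a baseband

For $\Omega=[0,b]$, the classical conformal map of the parallel-plate capacitor (see [2], and its use in [9]) gives both constants.

**Proposition 4.1.** *Let $\Omega=[0,b]$. Then*

$$\frac b\alpha=\max_{0\le\tau\le1}\ 2\sum_{j=1}^\infty\frac{\sin j\pi\tau}{\sinh j\Phi_*},$$

*and the maximum is attained exactly at $\tau=\tau_*$. As $b/\alpha\to\infty$,*

$$\Phi_*\sim\frac{\pi\alpha}b,\qquad \tau_*\sim\frac\alpha{\pi b}\log\frac b\alpha.$$

The following rounded values come from the expansion (A.9).

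| $b/\alpha$ | $\Phi_*$ | $\tau_*$ |
|---|---|---|
| 1 | 1.48 | 0.36 |
| 10 | 0.269 | 0.116 |
| 100 | 0.0307 | 0.020 |

For fixed $m$, Theorem 2.6 shows that the positive zeros of the Chebyshev polynomial $T_{2m+1}(\omega/b)$ are asymptotically optimal imaginary samples, and that

$$e_{N,m}\sim\frac{A_m\,b^{2m+1}}{\pi\,4^m}\Big(\frac{2\alpha}\pi\log N\Big)^{-2m-3/2}.$$

## 5. Conclusion

Sampling both parts of a frequency response equally often is never necessary for the optimal exponential rate. The least proportion of imaginary parts that attains it is $\tau_*$, which tends to zero for wide basebands. With a smaller positive proportion, convergence is exponential but strictly slower. With a bounded number of imaginary parts, it is logarithmic.

The results concern exact data and a known $\alpha$. Below the threshold, the rate is given by a variational formula whose maximizing measure we have not found in closed form. The effect of noise on the threshold also remains open.

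## Appendix A. Proofs

We prove the statements of Section 3 first. Constants $c,C>0$ may depend on $\alpha$, $\Omega$ and fixed auxiliary choices, but not on the number or position of the nodes. With $\Delta(x)=\prod_{i<j}(x_j-x_i)$, Cauchy's formulas read

$$\det\Big(\frac1{x_i+y_j}\Big)=\frac{\Delta(x)\Delta(y)}{\prod_{i,j}(x_i+y_j)},\qquad \det\Big(\frac1{1-x_iy_j}\Big)=\frac{\Delta(x)\Delta(y)}{\prod_{i,j}(1-x_iy_j)}.$$

### A.1. Proof of Lemma 3.1

By (1.1), $u_f(z)=(2\pi)^{-1/2}\int_0^\infty h(t)\cos zt\,dt$. Plancherel's theorem gives

$$\|u_f\|^2=\frac12\int_0^\infty h(t)^2\cosh2\alpha t\,dt,\qquad \int_0^\infty u_f^2=\frac14\int_0^\infty h^2. \tag{A.1}$$

The norm bounds follow, and the Paley–Wiener theorem for a strip gives surjectivity. The reproducing kernel is

$$\frac1\pi\int_0^\infty\frac{\cos tx\,\cos t'x}{\cosh2\alpha x}\,dx=\frac1{8\alpha}\Big(\operatorname{sech}\frac{\kappa(t-t')}2+\operatorname{sech}\frac{\kappa(t+t')}2\Big),$$

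which equals (3.1).

The function $\xi$ has positive real part in the strip and is purely imaginary on its boundary. Hence each factor of $B_X$ has modulus less than one inside the strip and equal to one on the boundary. It tends to one as $\Re z\to\pm\infty$. Its zeros are $\pm x$, with a double zero if $x=0$. An even function vanishing on $X$ is therefore divisible by $B_X$ in $\mathcal S$, and the norm is preserved. ∎

Write $K_t=K(\cdot,t)$. Since $K(t,t)\le1/(4\alpha)$, we have for nonnegative arguments

$$|B_X(t)|=e^{-\sum_{x\in X}G(t,x)},\qquad \|K_{t_1}\wedge\dots\wedge K_{t_k}\|\le C^ke^{-\sum_{i<j}G(t_i,t_j)}. \tag{A.2}$$

### A.2. Proof of Lemma 3.2

Let $d>d_k$, and choose $p_0,\dots,p_k$ in a space of dimension $k$ with $\|\ell_i-p_i\|\le d$. There is a relation $\sum c_jp_j=0$ with $|c_j|\le1$ and $c_i=1$ for some $i$. Then $\|\sum c_j\ell_j\|\le(k+1)d$, so $\ell_i$ lies within $(k+1)d$ of the span of the others. This proves (i), and hence $V_{k+1}\le(k+1)d_kV_k$.

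For any $\ell_1,\dots,\ell_k$, the supremum of the distances from members of $\mathcal F$ to their span is at least $d_k$. Thus $V_{k+1}\ge d_kV_k$, and (ii) follows. The hypothesis of (iii) gives $d_j(\mathcal F')\le Cd_j(\mathcal F)^{1-\theta}$, so (iii) follows from (ii). ∎

### A.3. Proof of Proposition 3.3

The kernel $K$ is strictly positive definite on $\Omega$, so all volumes and widths of $\mathcal F_X$ are positive. Any $m$ functionals of volume at least $V_m/2$ satisfy the exchange condition. Under that condition, Lemma 3.2(i) places every member of $\mathcal F_X$ within $2(m+1)d_m$ of the span of the chosen ones. If $\|f\|_H\le1$ and all data vanish, then $\|\varphi\|\le1/\sqrt2$. Therefore $|f(\mathrm i\omega)|\le\sqrt2\,|\varphi|_{\mathcal F_X}\le2(m+1)d_m$ on $\Omega$.

Conversely, enlarge an admissible design by real samples until it has $N$ samples. At least $N-m$ of them are real. Let $X$ consist of $N-m$ such frequencies. The other samples impose $m$ linear conditions on $\varphi$, and $\|f\|_H\le2\|\varphi\|$. The error is thus at least $d_m(\mathcal F_X)/2$. Finally, $d_m(\mathcal F_X)\ge d_N(\mathcal F_\emptyset)>0$ by Lemma 3.1. ∎

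### A.4. Proof of Theorem 3.4

Write $X=X_N$ and $B=B_X$.

**Upper bound for the volume.** Fix $\theta,r\in(0,1)$. For $\eta>0$, let $\mathcal F^\eta$ consist of the functionals $\Re f(s)$ and $\Im f(s)$, $s\in\eta+\mathrm i\Omega$.

The functions $f$ with $\|\varphi\|\le1$ are uniformly bounded on $\Gamma_{\alpha/2}$. The harmonic measure of the segment $\eta+\mathrm i\Omega$, relative to its complement in $\Gamma_{\alpha/2}$, tends to one uniformly on $\mathrm i\Omega$ as $\eta\to0$. For small $\eta$, the two-constants theorem [16] therefore gives $|\varphi|_{\mathcal F_X}\le C|\varphi|_{\mathcal F^\eta}^{1-\theta}$ on the unit ball. Hence

$$V_k(\mathcal F_X)\le k!\,C^k\,V_k(\mathcal F^\eta)^{1-\theta}. \tag{A.3}$$

We fix $\eta$ so small that, in addition, the points $-s^2$, $s\in\eta\pm\mathrm i\Omega$, have positive distance from $\{\zeta:|w(\zeta)|\le r\}$.

Each member of $\mathcal F^\eta$ is a combination of $f(s)$ and $f(s^*)$ with coefficients of modulus $1/2$. By multilinearity, it suffices to bound the wedge product of $k$ evaluations at points $s_i\in\eta\pm\mathrm i\Omega$, in the complexification of $\mathcal S$. With $\zeta_i=-s_i^2$, formula (1.2) expresses this product as

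$$\frac1{k!}\prod_i\frac{2s_i}\pi\int_{[0,\infty)^k}\det\Big(\frac1{t_j^2-\zeta_i}\Big)\prod_jB(t_j)\ K_{t_1}\wedge\dots\wedge K_{t_k}\,dt. \tag{A.4}$$

Define

$$L_r(t,t')=\log\frac{r^2-w_tw_{t'}}{r\,|w_t-w_{t'}|}$$

if $t,t'\in O$ and $|w_t|,|w_{t'}|<r^2$, and put $L_r=0$ otherwise. These kernels are nonnegative and lower semicontinuous, and they increase to $L$ as $r\uparrow1$. We claim that

$$\Big|\det\Big(\frac{1+t_j^2}{t_j^2-\zeta_i}\Big)\Big|\le(Ck)^ke^{-\sum_{i<j}L_r(t_i,t_j)}. \tag{A.5}$$

Expand the determinant along the $p$ columns with $t_j\in O$ and $|w_{t_j}|<r^2$. There are at most $2^k$ terms. All entries are bounded, so the complementary minors are at most $(Ck)^{k-p}$. The remaining minors have the form $\det(\psi_i(w_{t_j}))$, where $\psi_i(w)=(1+\zeta(w))/(\zeta(w)-\zeta_i)$ is holomorphic and bounded by $C$ on $|w|<r$. In the Hardy space of this disc, such a minor is the inner product of $\bigwedge\psi_i$ with a wedge product of reproducing kernels. Its modulus is therefore at most

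$$C^p\det\Big(\frac1{1-w_{t_i}w_{t_j}/r^2}\Big)^{1/2}\le C^p(1-r^2)^{-p/2}e^{-\sum_{i<j}L_r(t_i,t_j)}.$$

This proves (A.5).

Since $(1+t^2)^{-1}$ is integrable, (A.2), (A.4) and (A.5) give

$$-\log V_k(\mathcal F^\eta)\ge\inf_t\Big\{\sum_{i<j}(G+L_r)(t_i,t_j)+\sum_j\sum_{x\in X}G(t_j,x)\Big\}-\mathcal O(N\log N).$$

Take nearly minimizing points, and any subsequence along which $N^{-1}\sum\delta_{t_j}$ converges weakly on $[0,\infty]$. Its limit $\lambda$ has mass $\tau$. Approximate the kernels from below by continuous ones, for which the diagonal terms contribute $\mathcal O(N)$. The lower limit of the expression in braces, divided by $N^2$, is then at least

$$\tfrac12(G+L_r)(\lambda,\lambda)+G(\lambda,\mu).$$

As $r\uparrow1$, these lower semicontinuous functionals increase to the one in (2.3). Their minima over the compact set of measures of mass $\tau$ therefore increase to $\mathcal E_\mu(\tau)$. Using (A.3), and letting $r\uparrow1$ and $\theta\downarrow0$, we obtain

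$$\liminf\,-N^{-2}\log V_k(\mathcal F_X)\ge\mathcal E_\mu(\tau).$$

**Lower bound for the volume.**

*Step 1: regular competitors.* The minimum in (2.3) is approached by measures with bounded density and compact support in $(0,\infty)\setminus\{a,b\}$. Indeed, a minimizer has no atoms, since $W=\infty$ on the diagonal. Restrict it to a large compact subset, restore its mass by scaling, and convolve with the uniform distribution on $[-\varepsilon,\varepsilon]$. On the sets involved, each kernel is either zero or $-\log|t-t'|$ plus a continuous function. The average of $-\log|x+\cdot|$ over $[-\varepsilon,\varepsilon]$ is at most $C-\log|x|$, so dominated convergence applies as $\varepsilon\to0$. Fix such a regular measure $\lambda$.

*Step 2: removing the singular integral.* Fix $\theta\in(0,1)$ and a nondegenerate compact interval $\widetilde\Omega\subset(a,b)$. For $y\in\widetilde\Omega$, set

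$$\mathcal C_y(\varphi)=\int_O\frac{u_f(t)}{t^2-y^2}\,dt=\frac{\pi v_f(y)}{2y}-\mathrm{p.v.}\!\int_\Omega\frac{u_f(t)}{t^2-y^2}\,dt. \tag{A.6}$$

The last integral is bounded by a constant times the $\theta$-Hölder norm of $u_f$ on $\Omega$. For $\|\varphi\|\le1$, the $C^1$ norm of $u_f$ is bounded, so the Hölder norm is at most $C\max_\Omega|u_f|^{1-\theta}$. Let $\widetilde{\mathcal F}$ consist of the $\mathcal C_y$ and the evaluations $u_f(x)$, $x\in\Omega$. Lemma 3.2(iii) gives

$$V_k(\widetilde{\mathcal F})\le k!\,C^k\,V_k(\mathcal F_X)^{1-\theta}.$$

*Step 3: positivity.* Since $V_{k+1}\le CV_k$, we may increase $k$ by one and assume that $|X|+k$ is even. Write $k=k_1+k_2$ with $k_1/N\to\lambda(\Omega)$ and $k_2/N\to\lambda(O)$, taking a count to be zero if the corresponding mass is zero.

Let $\Xi$ be the wedge product of the evaluations at $x_1,\dots,x_{k_1}\in\Omega$ and of $\mathcal C_{y_1},\dots,\mathcal C_{y_{k_2}}$. As in (A.4),

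$$\|\Xi\|^2=\frac{\prod_iB(x_i)^2}{(k_2!)^2}\iint\det\Big(\frac1{t_j^2-y_l^2}\Big)\det\Big(\frac1{t_j'^2-y_l^2}\Big)\,D\,\prod_jB(t_j)B(t_j')\,dt\,dt'.$$

Here $t,t'\in O^{k_2}$, and $D$ is the $k\times k$ determinant of $K$ between the tuples $(x,t)$ and $(x,t')$. By (3.1) and Cauchy's formula, the integrand is a nonnegative multiple of $S(t)S(t')$, where

$$S(t)=\Delta(t^2)\,\Delta(\xi(t))\prod_j\frac{B(t_j)\prod_i(\xi(t_j)-\xi(x_i))}{\prod_l(t_j^2-y_l^2)}.$$

Both $t^2$ and $\xi(t)$ are increasing, so the two Vandermonde factors have the same sign. The $j$th quotient is positive if $t_j>b$. If $t_j<a$, its sign is $(-1)^{|X|+k_1+k_2}=1$. The integrand is thus nonnegative.

*Step 4: averaging.* Let $\widetilde w$, $\widetilde\beta$ and $\widetilde L$ be defined as in Section 2.2, with $\widetilde\Omega$ in place of $\Omega$. Give the $y_l^2$ independent semicircle distributions on $\{y^2:y\in\widetilde\Omega\}$. The generating function of the Chebyshev polynomials of the second kind gives

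$$\mathsf E\,\frac1{(t^2-y^2)(t'^2-y^2)}=\frac{\widetilde w_t\widetilde w_{t'}}{\widetilde\beta^2(1-\widetilde w_t\widetilde w_{t'})}=:M(t,t').$$

By Andréief's identity, the product of the two determinants involving $y$ has expectation $k_2!\det M(t_i,t_j')$. Hence, for every $x$,

$$V_k(\widetilde{\mathcal F})^2\ge\frac1{k_2!}\iint\Theta\,dt\,dt',\qquad \Theta=D\,\det M(t_i,t_j')\prod_iB(x_i)^2\prod_jB(t_j)B(t_j')\ge0.$$

Now draw the $x_i$ from the normalization of $\lambda|_\Omega$, and the $t_j,t_j'$ from that of $\lambda|_O$, all independently. The densities are bounded, so Jensen's inequality gives

$$2\log V_k(\widetilde{\mathcal F})\ge\mathsf E\log\Theta-\mathcal O(N\log N).$$

Cauchy's formulas express the logarithms of the two determinants in $\Theta$ as sums over pairs, up to $\mathcal O(N)$ bounded terms. Therefore

$$\mathsf E\log|D|=-N^2G(\lambda,\lambda)+o(N^2),\qquad \mathsf E\log|\det M|=-N^2\widetilde L(\lambda|_O,\lambda|_O)+o(N^2).$$

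The potential $G\lambda$ is continuous on $\Omega$. By (A.2), the factors $B$ thus contribute $-2N^2G(\lambda,\mu)+o(N^2)$.

As $\widetilde\Omega$ increases to $\Omega$, the difference $\widetilde L-L$ tends to zero uniformly at distinct points of the support of $\lambda|_O$. This follows from the identity

$$|w_t-w_{t'}|=\frac{|t^2-t'^2|\,|w_tw_{t'}|}{\beta(1-w_tw_{t'})}.$$

Letting also $\theta\downarrow0$ in Step 2, we obtain

$$\limsup\,-N^{-2}\log V_k(\mathcal F_X)\le\tfrac12W(\lambda,\lambda)+W(\lambda,\mu).$$

With Step 1, this proves (3.3).

**Widths.** The numbers $a_j=-N^{-1}\log d_j(\mathcal F_X)$ are nondecreasing in $j$. By (3.3) and Lemma 3.2(ii), $N^{-1}\sum_{j<k}a_j\to\mathcal E_\mu(\tau)$ whenever $k/N\to\tau>0$. Hence $\mathcal E_\mu$ is convex, and every limit point of $a_k$ lies between its one-sided derivatives at $\tau$.

If $\lambda$ is a minimizer at $\tau$, then

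$$\mathcal E_\mu(z\tau)\le\tfrac12z^2W(\lambda,\lambda)+zW(\lambda,\mu)\qquad(z>0),$$

with equality at $z=1$. A convex function touched from above by a differentiable one is differentiable at that point, with the same derivative. This proves (3.4). ∎

### A.5. Proof of Proposition 3.5

The measures $\rho$ and $\nu$ are even probability measures without atoms. Hence $|\lambda_*|=1$ and $\lambda_*(O)=\tau_*$.

With $g(x)=\log\coth(\kappa|x|/2)$, we have $G(t,t')=g(t-t')+g(t+t')$. The Fourier transforms of $g$, $\mathcal P$ and $\gamma$ are, respectively,

$$\frac{\pi\tanh\alpha|x|}{|x|},\qquad e^{-2\alpha|x|},\qquad \frac{\pi(1-e^{-2\alpha|x|})}{|x|}.$$

Thus $g+g*\mathcal P=\gamma$, and $G\lambda_*=g*(\rho+\nu)=\gamma*\rho$.

Let $g_E$ be the Green function of $\overline{\mathbb C}\setminus E$. The map $z\mapsto z^2$ sends this domain properly, with degree two, onto $\overline{\mathbb C}\setminus[a^2,b^2]$. Hence $L(t,t')=g_E(t,t')+g_E(t,-t')$ on $O\times O$. It follows that $L\lambda_*$ agrees on $O$ with the $g_E$-potential of $\nu|_{\mathbb R\setminus E}$.

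By Poisson's formula, the function

$$p(z)=\int\log|z-t|\,d(\nu-\rho)(t)$$

equals $\int\log\big|\frac{z+2\mathrm i\alpha-t}{z-t}\big|\,d\rho(t)$ for $\Im z\ge0$, and $p(z^*)=p(z)$. It is therefore continuous on the sphere, and equals $\gamma*\rho$ on $\mathbb R$. The function $\Phi_*-p$ vanishes on $E$ and is superharmonic off $E$, with Riesz measure $\nu$. By the Riesz decomposition theorem [16] and the maximum principle, it is the $g_E$-potential above.

We conclude that $L\lambda_*=\Phi_*-\gamma*\rho$ at the finite points of $O$. On $\Omega$, both sides vanish. Adding $G\lambda_*$ completes the proof. ∎

### A.6. Proof of Theorem 2.4

Every finite positive measure on $\Omega$ is a weak limit of measures $\mu_N$, so convexity and differentiability follow from Theorem 3.4.

Let $m/N\to\tau\in(0,1]$. If $|\mu|=1-\tau$, choose $X_N$ with $|X_N|=N-m$ and $\mu_N\to\mu$. Then (3.2) and (3.4) give

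$$\liminf\,-N^{-1}\log e_{N,m}\ge\mathcal E_\mu'(\tau).$$

Conversely, choose $X_N$ attaining the infimum in (3.2) within a factor two. Pass to a subsequence that realizes the upper limit of $-N^{-1}\log e_{N,m}$ and along which $\mu_N$ converges, say to $\mu_0$. By (3.2) and (3.4), the upper limit equals $\mathcal E_{\mu_0}'(\tau)$. Hence the limit exists, and $\mu_0$ attains the maximum. ∎

### A.7. Proof of Theorem 2.5

**A remainder formula.** Let $|X|=n$. On every fixed compact subset of the open strip, $|B_X|\le e^{-cn}$. For $t\ge2b$ and $x\in\Omega$, the value $G(t,x)$ is comparable to $e^{-\kappa t}$. Thus

$$\exp(-Cne^{-\kappa t})\le B_X(t)\le\exp(-cne^{-\kappa t}),\qquad t\ge2b. \tag{A.7}$$

Suppose that $\|f\|_H\le1$ and $u_f|_X=0$. Since $v_f$ is odd and analytic, we can write $v_f(y)=y\,\widetilde v(y^2)$ with $\widetilde v$ analytic near $[a^2,b^2]$. By (1.2), the interval $[0,2b]$ contributes

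$$\int_0^{2b}\frac{u_f(t)-u_f(y)}{t^2-y^2}\,dt+\frac{u_f(y)}{2y}\log\frac{2b-y}{2b+y}$$

to $\frac\pi2\widetilde v(y^2)$. As $u_f$ is even, this is a holomorphic function of $y^2$ in a fixed neighbourhood of $[a^2,b^2]$, and it is bounded there by $Ce^{-cn}$. Cauchy's estimate for divided differences gives, for $z_1,\dots,z_j\in\Omega$,

$$\frac\pi2\,\widetilde v[z_1^2,\dots,z_j^2]=\int_{2b}^\infty\frac{u_f(t)}{\prod_i(t^2-z_i^2)}\,dt+\mathcal O(C^je^{-cn}). \tag{A.8}$$

If $v_f$ also vanishes at distinct positive points $y_1,\dots,y_m$, then Newton's formula gives

$$v_f(\omega)=\omega\prod_j(\omega^2-y_j^2)\ \widetilde v[y_1^2,\dots,y_m^2,\omega^2].$$

**Upper bound.** Put $q=N/(m+1)$. If $q$ is bounded, the claim follows from $e(X,Y)\le C$. Otherwise we may assume that $n=N-m\ge N/2$ and $R:=(\log q)/(2\kappa)\ge2b$.

Use (A.8) with $j=m+1$, noting that $t^2-z_i^2\ge\frac34t^2$ in the integral. By Cauchy–Schwarz and (A.1), the range $t>R$ contributes at most $C^{m+1}R^{-2m-3/2}$. By (A.7), the range $2b\le t\le R$ and the error term contribute at most

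$$C^{m+1}e^{-c(m+1)\sqrt q}\le(C'\Lambda^{-2})^{m+1}.$$

The same bound holds for $|u_f|$ on $\Omega$. Since $\Lambda\ge1$, Newton's formula yields the claim.

**Lower bound.** We bound $d_m(\mathcal F_X)$ from below. Adding a point to $X$ cannot increase this width, so we may assume that $n\le N+1$ and that $n+m+1$ is even. Let $R=\Lambda\max(2b,2\alpha)$. Then $\kappa R\ge\Lambda$, and so $ne^{-\kappa R}\le m+1$.

Every subspace of $\mathcal S$ of codimension at most $m$ contains a function

$$\varphi(t)=\frac{P(t^2/R^2)}{(1+t^2/R^2)^{m+1}},\qquad \deg P\le m,$$

where the absolute values of the coefficients of $P$ sum to one. In the strip, $|1+z^2/R^2|\ge\frac35(1+|z|^2/R^2)$. Hence $\|\varphi\|\le C^{m+1}R^{1/2}$.

Put $\varepsilon=|\varphi|_{\mathcal F_X}$, and let $\widetilde\Omega$ be the middle half of $\Omega$. By (A.6) and the $L^2$ boundedness of the Hilbert transform, $y\mapsto\mathcal C_y(\varphi)$ has norm at most $C\varepsilon$ in $L^2(\widetilde\Omega)$. Divide $\widetilde\Omega$ into $2m+1$ equal intervals. In every other interval, choose a point $y_j$, $0\le j\le m$, with $|\mathcal C_{y_j}(\varphi)|\le C\sqrt{m+1}\,\varepsilon$.

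For $Q(\zeta)=\prod_j(\zeta-y_j^2)$ we have

$$|Q'(y_j^2)|\ge\Big(\frac c{m+1}\Big)^mj!\,(m-j)!\ge(c')^m,\qquad |P(y_j^2/R^2)|\le1.$$

Expanding $P(\zeta/R^2)/Q(\zeta)$ in partial fractions therefore gives

$$\int_O\frac{B_X(t)\,P(t^2/R^2)^2}{Q(t^2)\,(1+t^2/R^2)^{m+1}}\,dt\le C^{m+1}\varepsilon.$$

The integrand is nonnegative because $n+m+1$ is even. On $[R,2R]$ we have $B_X\ge e^{-C(m+1)}$ by (A.7), and $Q(t^2)\le(2R)^{2m+2}$. Expansion in Legendre polynomials shows that $\int_1^2P(x^2)^2dx\ge c^{m+1}$. The integral is thus at least $c^{m+1}R^{-2m-1}$.

It follows that $\varepsilon/\|\varphi\|\ge c^{m+1}R^{-2m-3/2}$, and (3.2) completes the proof. ∎

### A.8. Proof of Theorem 2.2

Theorem 2.5 gives $\log e_{N,m}=o(N)$ when $m=o(N)$, so $\Phi(0)=0$. For $\tau>0$, the limit exists by Theorem 2.4 and is positive by (3.4).

Let $|\mu|=1-\tau$, and let $\lambda$ minimize (2.3). Put $\sigma=\lambda+\mu$ and $F=\mathcal E_\mu'(\tau)$. For a Borel set $A$ with $\lambda_*(A)>0$, the measure $\lambda'=\tau\lambda_*|_A/\lambda_*(A)$ has bounded potential. Differentiating the energy along the segment from $\lambda$ to $\lambda'$ gives

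$$W(\sigma,\lambda')\ge W(\sigma,\lambda)=\tau F.$$

Thus $W\sigma\ge F$ holds $\lambda_*$-almost everywhere. The probability measure $\sigma$ has no atom at $\infty$, so Proposition 3.5 gives

$$F\le\int W\sigma\,d\lambda_*=\int W\lambda_*\,d\sigma=\Phi_*.$$

We now use the energy principle: the difference of two positive measures of finite Green energy has nonnegative energy, which vanishes only if the measures coincide [12, 17]. The kernel $G$ is the Green function of a half-plane in the variable $\xi$. On $O$, the kernel $L$ is that of a disc in the variable $w$. Hence every probability measure $\sigma'$ of finite $W$-energy satisfies

$$W(\sigma',\sigma')=\Phi_*+W(\sigma'-\lambda_*,\sigma'-\lambda_*)\ge\Phi_*,$$

with equality only for $\sigma'=\lambda_*$.

*Necessity.* Suppose that $F=\Phi_*$. Then $\{W\sigma>\Phi_*\}$ is a $\lambda_*$-null set. It is open and $\lambda_*$ has full support, so it is empty. Therefore $W(\sigma,\sigma)\le\Phi_*$, which forces $\sigma=\lambda_*$. Consequently,

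$$\tau\ge\lambda(O)=\lambda_*(O)=\tau_*.$$

Since the maximum in Theorem 2.4 is attained, $\Phi(\tau)<\Phi_*$ for $\tau<\tau_*$.

*Sufficiency.* For $\tau\ge\tau_*$, take $\mu=\frac{1-\tau}{1-\tau_*}\lambda_*|_\Omega\le\lambda_*$. The functional in (2.3) equals $\frac12W(\lambda+\mu,\lambda+\mu)-\frac12W(\mu,\mu)$. It is therefore minimized by $\lambda=\lambda_*-\mu$, and (3.4) gives $\mathcal E_\mu'(\tau)=\Phi_*$.

Finally, any $N$ continuous real linear functionals have error at least $\frac12d_N(\mathcal F_\emptyset)$. By the case $\mu=0$, $\tau=1$, this width is $e^{-N\Phi_*+o(N)}$. ∎

### A.9. Proof of Theorem 2.6

Take any sequence of designs as in the statement, write $Y=\{y_1,\dots,y_m\}$, and put $R=\kappa^{-1}\log n$. For $f$ with $u_f|_X=0$, set $U_f(x)=R^{1/2}u_f(Rx)$. By (A.1), $\|U_f\|_{L^2(0,\infty)}\le\frac12\|f\|_H$.

With $y_{m+1}=\omega\in\Omega$, define

$$D_j(f)=\frac\pi2R^{2j-1/2}\,\widetilde v[y_1^2,\dots,y_j^2],\qquad 1\le j\le m+1.$$

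Substitute $t=Rx$ in (A.8). For fixed small $\delta>0$, the range $x\le1-\delta$ contributes at most a power of $R$ times $e^{-cn^\delta}$, by (A.7). The range $1-\delta\le x\le1$ contributes $\mathcal O(\sqrt\delta)$. Hence, uniformly in $\omega$ and for bounded $\|f\|_H$,

$$D_j(f)=\int_1^\infty U_f(x)\,x^{-2j}\,dx+o(1).$$

The condition $v_f|_Y=0$ is equivalent to $D_1=\dots=D_m=0$. Under it,

$$v_f(\omega)=\frac2\pi\,\omega\prod_{y\in Y}(\omega^2-y^2)\,R^{-2m-3/2}D_{m+1}(f).$$

The real part is $\mathcal O(e^{-cn})$ on $\Omega$, and the maximum of the monic polynomial in this formula is bounded below independently of $Y$. It thus suffices to show that the supremum of $|D_{m+1}|$ over the admissible unit ball tends to $A_m/2$, uniformly in $\omega$.

The functions $x^{-2j}$ have Gram matrix $(2i+2j-1)^{-1}$ in $L^2(1,\infty)$. By Cauchy's formula, the distance from $x^{-2m-2}$ to the span of $x^{-2},\dots,x^{-2m}$ is $A_m$. This gives the upper bound $A_m/2+o(1)$.

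For the lower bound, let $\psi\in L^2(\mathbb R)$ be real and even, with compactly supported Fourier transform. Define $f_n$ by $u_{f_n}(t)=B_X(t)R^{-1/2}\psi(t/R)$. Let $s_0$ and $s_1$ be the norms of $\psi$ in $L^2(0,\infty)$ and $L^2(1,\infty)$. By (A.7), $U_{f_n}\to\psi\mathbf 1_{(1,\infty)}$ in $L^2(0,\infty)$. By Lemma 3.1, $\|u_{f_n}\|^2\to2s_0^2$. The impulse responses therefore satisfy

$$\int h_n^2\cosh2\alpha t\,dt\to4s_0^2,\qquad \int h_n^2\,dt\to4s_1^2.$$

Using $\sinh^2=(\cosh-1)(\cosh+1)$ and Cauchy–Schwarz, we obtain

$$\limsup\|f_n\|_H^2\le4s_0^2+4\sqrt{s_0^4-s_1^4}.$$

Such functions $\psi$ are dense in $L^2(0,\infty)$. A diagonal argument thus gives, for every $\psi\in L^2(1,\infty)$ extended by zero, a sequence with $u_{f_n}|_X=0$, $U_{f_n}\to\psi$ and $\limsup\|f_n\|_H\le2\|\psi\|_{L^2}$.

Apply this to the function $\psi_0$ of norm $1/2$ that is orthogonal to $x^{-2},\dots,x^{-2m}$ and has inner product $A_m/2$ with $x^{-2m-2}$. Apply it also to functions $\psi_1,\dots,\psi_m$ biorthogonal to $x^{-2},\dots,x^{-2m}$. Subtracting a combination of the latter $m$ sequences, with coefficients $o(1)$, makes $D_1,\dots,D_m$ vanish exactly. The resulting functions have norm at most $1+o(1)$ and satisfy $D_{m+1}=A_m/2+o(1)$. ∎

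### A.10. Proof of Proposition 4.1

Let $\chi$ map an annulus $q<|z|<1$ conformally onto $\Gamma_\alpha\setminus\mathrm i[-b,b]$, with $\chi(1)=\infty$ and $\chi(z^*)=\chi(z)^*$. The equilibrium potential has unit charge, so it pulls back to $-\log|z|$. Hence $q=e^{-\Phi_*}$, and the charge corresponds to the uniform probability measure on $|z|=q$.

We have $\Re\chi=-\alpha$ on the outer circle and $\Re\chi=0$ on the inner circle. By reflection, $\chi$ has a simple pole at $1$. Comparing Laurent coefficients gives

$$\frac{\chi(z)}\alpha+1=\frac{1+z}{1-z}+\sum_{j\ge1}\frac{2q^{2j}}{1-q^{2j}}(z^j-z^{-j}),$$

and therefore

$$\frac{\chi(qe^{\mathrm i\vartheta})}{\mathrm i\alpha}=2\sum_{j\ge1}\frac{\sin j\vartheta}{\sinh j\Phi_*}.$$

The point $\vartheta=0$ corresponds to the centre of the outer face. As $\vartheta$ increases to $\pi$, the image moves up that face to $\mathrm ib$, and then down the inner face. If the tip is reached at $\vartheta_*$, the outer face has charge $\vartheta_*/\pi$. By Remark 2.3 this is $\tau_*$, which proves the first claim.

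The series is bounded when $\Phi_*$ is bounded below, so $\Phi_*\to0$ as $b/\alpha\to\infty$. For $0\le\vartheta\le\pi$, Poisson summation gives

$$2\sum_{j\ge1}\frac{\sin j\vartheta}{\sinh j\Phi_*}=\frac\pi{\Phi_*}\tanh\frac{\pi\vartheta}{2\Phi_*}-\frac\vartheta{\Phi_*}+\mathcal O\big(\Phi_*^{-2}e^{-\pi^2/\Phi_*}\big), \tag{A.9}$$

and the same error bound holds after differentiation in $\vartheta$. The maximizer thus satisfies $\operatorname{sech}^2(\pi\vartheta_*/(2\Phi_*))\sim2\Phi_*/\pi^2$. It follows that $\vartheta_*\sim(\Phi_*/\pi)\log(1/\Phi_*)$ and $b/\alpha\sim\pi/\Phi_*$. ∎
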